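# Multiplication in Clifford Networks

Claude

*Autonomous unpublished manuscript*

This paper counts the hidden neurons that a Clifford network needs in order to multiply two elements of its own algebra to arbitrary accuracy. Let the algebra have dimension $2^n$, with $n\ge 8$ and any non-degenerate signature, and let the activation be $z/(1+|z|)$. With one hidden layer and weights of unrestricted size, the number is $2^n+O(n)$. If the conjugate of the second factor is also supplied as an input, the number is exactly $2^{n-1}+1$. No network whose activations multiply their argument by a real scalar can use fewer than $2^{n-1}$ neurons, whatever its depth and even with arbitrary real linear weights. When these scalars vary continuously, a constant uniform error already requires order $2^n$ neurons.

## 1 Introduction

Pearson (2003) studies networks over a Clifford algebra $\mathcal A$ of the form

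$$\Phi(x_1,\dots,x_N)=\sum_{j=1}^s \alpha_j\, f\Big(\sum_{i=1}^N w_{ij}x_i+\theta_j\Big),\qquad f(z)=\frac{z}{1+|z|}, \tag{1}$$

with $\alpha_j,w_{ij},\theta_j\in\mathcal A$. His approximation theorem says that for signature $(0,n)$ they are dense among continuous functions on a cube. It gives no estimate of $s$.

One might hope that functions natural to the algebra need only a few neurons, however large the algebra is. A neuron carries $2^n$ real numbers, and every synapse performs a Clifford multiplication by a constant. The simplest test is the product $xy$ of two inputs. Four ordinary neurons can multiply two real numbers to any accuracy (Lin, Tegmark & Rolnick 2017), and two Clifford neurons can hold both $x$ and $y$ without loss.

We show that the hope fails, and measure by how much. Table 1 gives the number of hidden neurons needed to make the error arbitrarily small. Here $y^*$ is the conjugate of $y$.

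*Table 1. The cost of the product $xy$.*

| Networks | Hidden neurons | Theorems |
|---|---|---|
| Form (1), inputs $x,y$; $n\ge4$ | between $2^n-2n-6$ and $2^n+1$ | 1, 7 |
| Form (1), inputs $x,y,y^*$; $n\ge 8$ | exactly $2^{n-1}+1$ | 2, 6 |
| Any depth, real linear weights, activations $g(z)z$ with $g$ real valued; $n\ge1$ | at least $2^{n-1}$, and at least $2^{n-1}+1$ if strictly layered with no output bias | 6 |

Section 2 fixes the setting and Section 3 gives the constructions. Section 4 proves the lower bounds, including bounds at a fixed accuracy and a bound for every Lipschitz target.

## 2 Clifford Algebras and Networks

We first collect the algebraic facts that are needed. We then define a class of networks much wider than (1).

### 2.1 Conjugation and Matrix Units

Write $\mathcal R$ for the reals. Let $\mathcal A=\mathcal R_{p,q}$, $n=p+q\ge1$ and $d=2^n$. Give $\mathcal A$ the inner product in which the standard basis elements $e_A$ are orthonormal, with norm $|\cdot|$. Multiplication by $e_A$ on either side is an isometry.

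The *conjugation* $x\mapsto x^*$ is the linear anti-automorphism with $e_A^*=e_A^{-1}$. For $\mathcal R_{0,n}$ it is the usual Clifford conjugation. If $[x]_0$ denotes the scalar part, then $\langle x,y\rangle=[xy^*]_0$, and

$$\langle ax,y\rangle=\langle x,a^*y\rangle,\qquad \langle xa,y\rangle=\langle x,ya^*\rangle. \tag{2}$$

The algebra is a matrix algebra $\mathcal F(k)$, or the direct sum of two copies of one. Here $\mathcal F$ is the reals, the complex numbers or the quaternions, and $k$ is a power of two (Porteous 1995). By (2), $\mathcal A$ is a finite dimensional real C\*-algebra, so the isomorphism can be chosen to carry $*$ to conjugate transposition (Goodearl 1982). Then $|x|^2$ is the mean square of the singular values of $x$. Write $\|x\|$ for the largest singular value, so that $|xy|\le |x|\,\|y\|$ and $|xy|\le\|x\|\,|y|$.

Since $d\le 8k^2$, we have $k\ge2$ when $n\ge4$ and $k\ge8$ when $n\ge8$. Take $m=2$ or $m=8$ respectively. Cutting the matrices into blocks gives elements $E_{ij}\in\mathcal A$, $1\le i,j\le m$, with

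$$E_{ij}E_{hl}=\delta_{jh}E_{il},\qquad E_{ij}^*=E_{ji},\qquad \sum_iE_{ii}=1 .$$

Call $E_{ii}\mathcal A$ the $i$th *row*. The rows are mutually orthogonal, and left multiplication by $E_{ji}$ maps row $i$ isometrically onto row $j$.

Fix an orthonormal basis $C$ of row 1, which has $d/m$ elements, and put $\sigma=\sum_{c\in C}c$. The elements $E_{i1}c$ form an orthonormal basis of $\mathcal A$. We write

$$x_{ic}=\langle x,E_{i1}c\rangle,\qquad\text{so that}\qquad \sum_{c\in C}x_{ic}\,c=E_{1i}x. \tag{3}$$

### 2.2 Gain Networks

**Definition 1** *A* gain network *with $s$ neurons and input $u\in\mathcal R^D$ computes in turn*

$$o_j=g_j(z_j)\,z_j,\qquad j=1,\dots,s.$$

*Here $z_j$ is a vector of any finite dimension that is a real affine function of $u,o_1,\dots,o_{j-1}$. The* gain *$g_j$ is any real valued function. The output $F(u)$ is a real affine function of $u,o_1,\dots,o_s$.*

*The network is* plain *if its output is a linear function of the outputs of neurons that feed no other neuron. It is a* left network *if the inputs, the $z_j$ and the output are Clifford valued, and each of the affine functions has the form $\sum_i w_i\xi_i+\theta$ with $w_i,\theta\in\mathcal A$.*

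A network of the form (1) is a plain left network. Every strictly layered gain network without an output bias is plain. Real linear weights include two-sided Clifford weights, and they make an extra input $y^*$ redundant.

Replace the gains by free real variables $\rho=(\rho_1,\dots,\rho_s)$, so that $o_j=\rho_jz_j$. Call the resulting output $L_\rho(u)$ a *frozen map* of the network.

**Proposition 1** *The frozen map $L_\rho(u)$ is affine in $u$ and is a polynomial of degree at most one in each $\rho_j$. If $\rho(u)$ lists the actual gains on input $u$, then $F(u)=L_{\rho(u)}(u)$. For a plain network, every real multiple of a frozen map is a frozen map.*

**Proof:** The first two statements follow by induction along the neurons, since $z_j$ involves only $\rho_1,\dots,\rho_{j-1}$. For the third, multiply the gains of the neurons read by the output by a common factor. ∎

**Definition 2** *A class of networks* reaches *a function $G$ if some sequence of networks in the class converges to $G$ almost everywhere on some non-empty open set.*

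If the uniform or mean square error on a cube can be made arbitrarily small, then $G$ is reached. The constructions below converge uniformly on every bounded set. So the counts in Table 1 hold for any of these measures of error.

## 3 Networks that Multiply

Write $f(z)=\phi(|z|^2)z$, where $\phi(t)=1/(1+\sqrt t)$. Then $\phi(1)=1/2$ and $\phi'(1)=-1/8$. In this section $\varepsilon\to0$, and the estimates are uniform for $x,y$ in any fixed bounded set of a fixed algebra.

Both constructions have working neurons $z_{ic}$ and one reference neuron $z_0$. Their gains are denoted by $\rho_{ic}$ and $\rho_0$, and we put $\Delta_{ic}=4(\rho_0-\rho_{ic})$. In the first construction each gain reads one coordinate of $x$ and scales a left multiple of $y$.

**Theorem 1** *Let $n\ge4$. Networks of the form (1) with inputs $x,y$ and $2^n+1$ neurons approximate $xy$ arbitrarily well on every bounded set.*

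**Proof:** Take $m=2$. For $i=1,2$ and $c\in C$ put

$$z_{ic}=c+\varepsilon E_{1i}x+\varepsilon E_{21}cy,\qquad z_0=\sigma/|\sigma|+\varepsilon E_{21}\sigma y .$$

Then $|z_{ic}|^2=1+2\varepsilon x_{ic}+O(\varepsilon^2)$ and $|z_0|^2=1+O(\varepsilon^2)$. Hence $\Delta_{ic}=\varepsilon x_{ic}+O(\varepsilon^2)$, and

$$\frac4{\varepsilon^2}\sum_iE_{i2}\Big(f(z_0)-\sum_cf(z_{ic})\Big)=\frac1\varepsilon\sum_{i,c}\Delta_{ic}E_{i1}cy=xy+O(\varepsilon).\qquad ∎$$

A gain can also compute an inner product, and each coordinate of $xy$ is an inner product of $x$ with a left multiple of $y^*$. In the next construction every working neuron does both jobs, at different orders in $\varepsilon$.

**Theorem 2** *Let $n\ge8$. Networks of the form (1) with inputs $x,y,y^*$ and $2^{n-1}+1$ neurons approximate $xy$ on every bounded set with error $O(\varepsilon)$, using weights of size $O(\varepsilon^{-4})$.*

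**Proof:** Take $m=8$ and $P=E_{11}+\dots+E_{44}$. For $1\le i\le4$ and $c\in C$ put

$$\begin{aligned}
z_{ic}&=(\varepsilon Px+\varepsilon^2E_{i1}cy^*)+(E_{51}c+\varepsilon^2E_{5,i+4}x)+\varepsilon^2E_{61}cy+\varepsilon^2E_{7,i+4}x,\\
z_0&=\varepsilon Px+E_{51}\sigma/|\sigma|+\varepsilon^2E_{61}\sigma y .
\end{aligned}$$

There are $4(d/8)+1=d/2+1$ neurons. The four groups of terms in $z_{ic}$ lie in rows 1–4, 5, 6 and 7 respectively, so they are orthogonal. By (2), $\langle Px,E_{i1}cy^*\rangle=(xy)_{ic}$. Therefore

$$\begin{aligned}
|z_0|^2&=1+\varepsilon^2|Px|^2+O(\varepsilon^4),\\
|z_{ic}|^2&=1+\varepsilon^2|Px|^2+2\varepsilon^2x_{i+4,c}+2\varepsilon^3(xy)_{ic}+O(\varepsilon^4).
\end{aligned}$$

Between these two values $\phi'=-1/8+O(\varepsilon^2)$. The mean value theorem gives

$$\Delta_{ic}=\varepsilon^2x_{i+4,c}+\varepsilon^3(xy)_{ic}+O(\varepsilon^4),\qquad \rho_{ic}=\tfrac12+O(\varepsilon^2). \tag{4}$$

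The output weights can select rows:

$$(E_{15}-E_{17})f(z_{ic})=\rho_{ic}c,\qquad E_{16}f(z_{ic})=\varepsilon^2\rho_{ic}cy,\qquad E_{17}f(z_{ic})=\varepsilon^2\rho_{ic}E_{1,i+4}x,$$

$$|\sigma|E_{15}f(z_0)=\rho_0\sigma,\qquad E_{16}f(z_0)=\varepsilon^2\rho_0\sigma y .$$

Fix $c_0\in C$. Each of the following is thus a left linear combination of neuron outputs, and its value follows from (3) and (4):

$$\begin{aligned}
S_i&=\sum_c\Delta_{ic}\,c=\varepsilon^2E_{1,i+4}x+\varepsilon^3E_{1i}xy+O(\varepsilon^4),\\
T_i&=\sum_c\Delta_{ic}\,cy=\varepsilon^2E_{1,i+4}xy+O(\varepsilon^3),\\
Q_i&=2\rho_{ic_0}E_{1,i+4}x=E_{1,i+4}x+O(\varepsilon^2).
\end{aligned}$$

The required output is

$$\sum_{i=1}^4\Big(\varepsilon^{-3}E_{i1}(S_i-\varepsilon^2Q_i)+\varepsilon^{-2}E_{i+4,1}T_i\Big)=Pxy+(1-P)xy+O(\varepsilon).\qquad ∎$$

## 4 Lower Bounds

The weights in Section 3 tend to infinity, so a matching lower bound has to allow for cancellation between very large terms. After stating the tools for this, we treat general networks and then networks with one hidden layer. The last subsection bounds the error of small networks.

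### 4.1 Real Geometry and Topology

We use standard facts about semialgebraic sets (Bochnak, Coste & Roy 1998). Taking images or closures does not raise dimension. A semialgebraic relation has a semialgebraic choice function, and such a function is smooth on a dense open subset of an open domain. The fibres of a semialgebraic family have a bounded number of connected components.

Three further published results are needed. For the first see van den Dries (2005); its semialgebraicity statement is also proved by Lion & Speissegger (2004).

**Theorem 3** *Suppose that non-empty compact subsets of a bounded set are fibres of one semialgebraic family, have dimension at most $s$, and converge in the Hausdorff metric. Then the limit is semialgebraic and has dimension at most $s$.*

**Theorem 4** (Adams 1962; Adams, Lax & Phillips 1965) *If every non-zero member of a linear space of real $N\times N$ matrices is invertible, then the dimension of the space is at most the Radon–Hurwitz number of $N$. In particular it is at most $2\log_2N+2$.*

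**Theorem 5** (Gromov 2003; see also Klartag 2017) *Let $1\le s\le D$, and let $Z$ and $Z_s$ be standard Gaussian vectors in $\mathcal R^D$ and $\mathcal R^s$. Every continuous map $\mathcal R^D\to\mathcal R^s$ has a fibre $V$ with $\Pr(\operatorname{dist}(Z,V)\le t)\ge\Pr(|Z_s|\le t)$ for all $t>0$.*

It follows that $\mathbb E\operatorname{dist}(Z,V)^2\le s$. This consequence also holds for $s=0$ and for $s>D$, with $V$ the fibre through the origin.

We also need to differentiate a convergent sequence of networks.

**Proposition 2** *Let $\psi_\nu$ be real functions on a bounded open box, drawn from one semialgebraic family and tending to zero in measure. Then their partial derivatives of every order tend to zero in measure.*

**Proof:** Set a derivative equal to zero on the null set where it does not exist. The derivatives again form a semialgebraic family, so it is enough to treat $\partial_i\psi_\nu$.

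For each sign, the set $\{|\psi_\nu|\le\eta^2,\ \pm\partial_i\psi_\nu\ge\eta\}$ meets a line parallel to the $i$th axis in a bounded number of intervals. The bound is independent of $\nu$, $\eta$ and the line. By the mean value theorem each interval has length at most $2\eta$. So the measure of $\{|\partial_i\psi_\nu|\ge\eta\}$ has upper limit $O(\eta)$ as $\nu\to\infty$. This set grows as $\eta$ decreases, so the upper limit is zero for every $\eta>0$. ∎

### 4.2 Networks of Any Depth

Frozen maps may diverge along a sequence of networks, but their graphs lie in a compact Grassmannian. Taking the limit there gives a condition on the second derivative of the target.

**Proposition 3** *Suppose that gain networks with $s$ neurons reach a polynomial map $G:\mathcal R^D\to\mathcal R^M$. Then there is an integer $r\le s$ such that, for every $u_0$ in some non-empty open set, there are subspaces $K\subset\mathcal R^D$ and $U\subset\mathcal R^M$ with*

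$$\operatorname{codim}K=r,\qquad\dim U\le r,\qquad G''(u_0)(h,h)\in U\ \text{ for all }h\in K .$$

*If the networks are plain and $r=s$, then also $G(u_0)\in U$.*

**Proof:** Let $F_\nu\to G$ almost everywhere on an open box $\Omega$. Identify the Grassmannian of $(D+1)$-dimensional subspaces of $\mathcal R\times\mathcal R^D\times\mathcal R^M$ with the compact algebraic set of their orthogonal projections. Represent an affine map $u\mapsto Au+b$ by the subspace $\{(\tau,u,Au+\tau b)\}$.

Let $\mathcal W_\nu$ be the closure of the set of subspaces that represent frozen maps of $F_\nu$. It has dimension at most $s$. By Proposition 1 the sets $\mathcal W_\nu$ are fibres of one semialgebraic family, whose parameters are the $2^sM(D+1)$ coefficients of $L_\rho(u)$. Pass to a subsequence with a Hausdorff limit $\mathcal W$. By Theorem 3, $\mathcal W$ is semialgebraic and $\dim\mathcal W\le s$.

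Put $\gamma(u)=(1,u,G(u))$. The point $(1,u,F_\nu(u))$ lies in a member of $\mathcal W_\nu$. By compactness, $\gamma(u)$ lies in a member of $\mathcal W$ for almost every $u\in\Omega$. This condition on $u$ is closed, so it holds throughout $\Omega$. Choose such a member $W(u)$ semialgebraically. On a smaller open set the map $u\mapsto W(u)$ is smooth and has constant rank $r\le s$.

Fix $u_0$ in that set and put $W_0=W(u_0)$. The level set $\{u:W(u)=W_0\}$ is a manifold of codimension $r$. Let $K$ be its tangent space at $u_0$. For $h\in K$ take a curve $u(t)$ in the level set with $u(0)=u_0$ and $\dot u(0)=h$. Differentiating $\gamma(u(t))\in W_0$ once and twice gives

$$\gamma'(u_0)h\in W_0,\qquad (0,0,G''(u_0)(h,h))+\gamma'(u_0)\ddot u(0)\in W_0. \tag{5}$$

Define

$$\Sigma=W_0+\gamma'(u_0)\mathcal R^D,\qquad U=\{v:(0,0,v)\in\Sigma\}.$$

The first relation in (5) gives $\dim\Sigma\le D+1+r$. The space $\Sigma$ contains $\gamma(u_0)$ and the image of $\gamma'(u_0)$, so it projects onto $\mathcal R\times\mathcal R^D$. Hence $\dim U\le r$. The second relation in (5) gives $G''(u_0)(h,h)\in U$.

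Now let the networks be plain, and put $J_\lambda(\tau,u,v)=(\tau,u,\lambda v)$ for $\lambda>0$. By Proposition 1 each $\mathcal W_\nu$ is invariant under $J_\lambda$, and hence so is $\mathcal W$. The smooth map $(u,\lambda)\mapsto J_\lambda W(u)$ therefore has rank at most $s$. If $r=s$, its derivative at $(u_0,1)$ must vanish on some vector $(h,1)$.

Let $\Pi(t)$ be the orthogonal projection onto $J_{1+t}W(u_0+th)$, and let $\xi(t)=J_{1+t}\gamma(u_0+th)$. Then $\dot\Pi(0)=0$ and $\Pi(t)\xi(t)=\xi(t)$. It follows that

$$\dot\xi(0)=\gamma'(u_0)h+(0,0,G(u_0))\in W_0,$$

so $G(u_0)\in U$. ∎

The inequality in the next proposition is the known fact that multiplication in a semisimple algebra has full slice rank (Blasiak et al. 2017). We give a proof because the case of equality is also needed.

**Proposition 4** *Let $X,Y,U$ be subspaces of $\mathcal A$ with $xy\in U$ for all $x\in X$ and $y\in Y$. Then*

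$$\operatorname{codim}X+\operatorname{codim}Y+\dim U\ge d .$$

*If equality holds and $U$ contains an invertible element, then $U=\mathcal A$.*

**Proof:** Choose orthonormal bases $(x_i)$, $(y_j)$, $(v_l)$ of $\mathcal A$ that extend bases of $X^\perp$, $Y^\perp$, $U$ respectively. Consider the array of non-negative numbers $\langle x_iy_j,v_l\rangle^2$.

Fixing one index gives a slice of the array. The sum of a slice does not depend on the other two bases. In the three directions it equals $\sum_A|x_ie_A|^2$, $\sum_A|e_Ay_j|^2$ or $\sum_A|e_A^*v_l|^2$. So every slice has sum $d$, and the whole array has sum $d^2$. By hypothesis the slices belonging to $X^\perp$, $Y^\perp$ and $U$ cover all non-zero entries. This proves the inequality.

In the case of equality no non-zero entry is covered twice. Hence $\langle xy,v\rangle=0$ whenever $v\in U$ and either $x\in X^\perp$ or $y\in Y^\perp$. By (2), $x^*v=0$ for $x\in X^\perp$, and $vy^*=0$ for $y\in Y^\perp$. Taking $v$ invertible gives $X^\perp=Y^\perp=0$, so $\dim U=d$. ∎

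**Theorem 6** *Let $n\ge1$. If gain networks with $s$ neurons reach $xy$, then $s\ge2^{n-1}$. If they are plain, then $s\ge2^{n-1}+1$.*

**Proof:** Invertible elements are dense, so Proposition 3 applies at a point $(x_0,y_0)$ with $x_0y_0$ invertible. It gives $K\subset\mathcal A^2$ of codimension $r\le s$, and $U$ of dimension at most $r$, such that $xy\in U$ for all $(x,y)\in K$.

Let $X=\{x:(x,0)\in K\}$, and let $Y$ be the projection of $K$ to the second factor. Then $\operatorname{codim}X+\operatorname{codim}Y=r$. For $x\in X$ and $(x',y)\in K$ we have

$$xy=(x+x')y-x'y\in U .$$

Proposition 4 now gives $d\le r+\dim U\le2s$.

Suppose that the networks are plain and $2s=d$. Then $r=\dim U=s$, so equality holds in Proposition 4. By Proposition 3, $x_0y_0\in U$. Hence $U=\mathcal A$, which contradicts $\dim U=d/2$. ∎

For $n\ge8$, the network of Theorem 2 is therefore optimal among all plain gain networks. Extra layers, wider neurons, general linear weights and specially chosen gains cannot save one neuron.

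### 4.3 One Hidden Layer

Without the input $y^*$, the norm of $vx+wy+\theta$ couples $x$ and $y$ only through $xy^*$. With one hidden layer this nearly doubles the cost.

**Theorem 7** *Fix a semialgebraic function $\phi$ and let $f(z)=\phi(|z|^2)z$; for example, $f(z)=z/(1+|z|)$. If networks*

$$F(x,y)=\sum_{j=1}^s\alpha_jf(v_jx+w_jy+\theta_j)+\ell(x,y),$$

*with Clifford weights and with $\ell$ real affine, reach $xy$, then $s\ge2^n-2n-6$.*

**Proof:** Suppose that $s\le d-2n-7$ and that $F_\nu\to xy$ almost everywhere on a box. Absorb the constant neurons into $\ell$. For every other neuron, $|z_j|^2$ is a non-constant polynomial in the input. Off a closed null set it avoids the finitely many points where $\phi$ is not smooth.

By Proposition 2, after passing to a subsequence there is a point $u_0$ outside all these null sets at which the second derivatives converge. In particular the bilinear maps

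$$H_\nu(a,b)=F_\nu''(u_0)\big((a,0),(0,b)\big)$$

converge to $(a,b)\mapsto ab$.

Fix $\nu$, and let $z_j$ denote the input to neuron $j$ at $u_0$. The space

$$X_\nu=\{a\in\mathcal A:\langle z_j,v_ja\rangle=0\text{ for all }j\}$$

has dimension at least $2n+7$. For $a\in X_\nu$, differentiation gives

$$H_\nu(a,b)=2\sum_j\phi'(|z_j|^2)\,\alpha_j\big(\langle v_ja,w_jb\rangle z_j+\langle z_j,w_jb\rangle v_ja\big).$$

Suppose also that $a\omega=0$, and take $b=c\omega^*$. By (2), $\langle v_ja,w_jb\rangle=\langle v_ja\omega,w_jc\rangle=0$. The remaining terms are left multiples of $a$. Hence

$$H_\nu(a,c\omega^*)\,\omega=0\qquad\text{for all }c\in\mathcal A. \tag{6}$$

We claim that there are a simple factor $\mathcal S$ of $\mathcal A$ and a unit vector $a\in X_\nu$ whose component $a_{\mathcal S}$ is singular in $\mathcal S$ and has $|a_{\mathcal S}|^2\ge1/2$. A factor $\mathcal F(k)$ acts faithfully on $\mathcal F^k=\mathcal R^N$, and $N^2\le4\dim\mathcal S$.

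- If $\mathcal A$ is simple, then $2\log_2N+2\le n+4<\dim X_\nu$, so Theorem 4 proves the claim.
- If there are two factors, they are orthogonal and $2\log_2N+2\le n+3$. Write $a=a_1+a_2$. The quadratic form $|a_1|^2-|a_2|^2$ is semidefinite on a subspace of $X_\nu$ of dimension at least $n+4$. On this subspace one fixed component carries at least half of $|a|^2$, so projection to that factor is injective. Theorem 4, applied to the image, proves the claim.

Choose a unit vector $\omega\in\mathcal S$ with $a\omega=0$. Do this for each $\nu$, and pass to a subsequence along which $\mathcal S$ is fixed and $a$ and $\omega$ converge. By (6), their limits satisfy $a\,c\,\omega^*\omega=0$ for all $c$.

The element $\omega^*\omega\in\mathcal S$ has scalar part 1, so it is non-zero and generates $\mathcal S$ as a two-sided ideal. Thus $a\mathcal S=0$. This contradicts $|a_{\mathcal S}|^2\ge1/2$. ∎

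### 4.4 The Error of Small Networks

So far the error has tended to zero. We now show that small networks with continuous gains have large uniform error. The first result concerns the set

$$\mathcal K=\{(x,y):|x|\le1,\ \|y\|\le1\},$$

on which the zero function approximates $xy$ with error 1.

**Theorem 8** *Let $n\ge4$. A left network of any depth with inputs $x,y,y^*$, continuous gains and fewer than $2^{n-1}$ neurons satisfies $\sup_{\mathcal K}|F-xy|\ge1$.*

**Proof:** Take $m=2$ and fix $y=E_{12}+E_{21}$, so that $yy^*=1$. The left ideal $I=\mathcal AE_{11}$ has dimension $d/2$. Right multiplication by $y$ maps it isometrically onto $I^\perp=\mathcal AE_{22}$.

With $y$ fixed, every frozen map has the form $x\mapsto ax+b$ with $a,b\in\mathcal A$. Since $s<\dim I$, the Borsuk–Ulam theorem gives a unit vector $x\in I$ with $\rho(x)=\rho(-x)$. Then $F(x)-F(-x)=2ax$ lies in $I$. The corresponding difference of the targets is $2xy$, which lies in $I^\perp$ and has norm 2. So the error is at least 1 at one of $\pm x$. ∎

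For $n\ge8$, the infimum of the error on $\mathcal K$ over these networks is therefore 1 with $2^{n-1}-1$ neurons, and 0 with $2^{n-1}+1$ neurons.

The last theorem allows general real linear weights and any Lipschitz target. It limits how much $s$ neurons can improve on an affine map.

**Theorem 9** *Let $Z$ be a standard Gaussian vector in $\mathcal R^D$, and let $T:\mathcal R^D\to\Omega\subset\mathcal R^D$ be 1-Lipschitz. Suppose that $X=T(Z)$ has covariance $\kappa^2$ times the identity, with $\kappa>0$. Let $G:\Omega\to\mathcal R^M$ be $\Lambda$-Lipschitz, and put*

$$\delta=\min_{L\text{ affine}}\big(\mathbb E|G(X)-L(X)|^2\big)^{1/2}.$$

*Then every gain network with $s$ neurons and continuous gains satisfies*

$$\sup_\Omega|F-G|\ \ge\ \delta-(1+\sqrt2/\kappa)\,\Lambda\sqrt s .$$

**Proof:** Apply Theorem 5 to $\rho\circ T$. Let $Z'$ be a measurably chosen point of the resulting closed fibre nearest to $Z$, and put $X'=T(Z')$. Then $\mathbb E|X-X'|^2\le s$. The gains at $X'$ are constant, so $F(X')=L(X')$ for a single affine map $L$.

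Work in the Hilbert space of square integrable random variables of mean zero. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the centred coordinates of $X$ and $X'$. The centred coordinates of $X/\kappa$ are orthonormal, so $\|(1-\Pi')\Pi\|_{HS}^2\le s/\kappa^2$ in the Hilbert–Schmidt norm. Since $\operatorname{rank}\Pi'\le\operatorname{rank}\Pi=D$,

$$\|\Pi-\Pi'\|_{HS}^2\le2D-2\operatorname{tr}(\Pi\Pi')=2\|(1-\Pi')\Pi\|_{HS}^2\le2s/\kappa^2 .$$

For $v\in\mathcal R^M$ put $\Gamma v=\langle v,G(X)-\mathbb EG(X)\rangle$. The Gaussian Poincaré inequality shows that $\Gamma$ has operator norm at most $\Lambda$. Therefore

$$\begin{aligned}
\delta=\|(1-\Pi)\Gamma\|_{HS}&\le\|(1-\Pi')\Gamma\|_{HS}+\Lambda\sqrt{2s}/\kappa\\
&\le\big(\mathbb E|G(X)-L(X')|^2\big)^{1/2}+\Lambda\sqrt{2s}/\kappa\\
&\le\sup_\Omega|F-G|+\Lambda\sqrt s+\Lambda\sqrt{2s}/\kappa .\qquad ∎
\end{aligned}$$

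**Corollary 1** *Every gain network with $s$ neurons and continuous gains satisfies*

$$\sup_{\|x\|,\|y\|\le1}|F(x,y)-xy|\ \ge\ \frac14-6\sqrt{s/2^n}.$$

**Proof:** Let $\pi$ be the nearest point projection onto the convex set $B=\{x:\|x\|\le\sqrt d\}$, and let $Z$ be standard Gaussian in $\mathcal A$. The map $\pi$ is odd and 1-Lipschitz. It commutes with the automorphisms $e_i\mapsto\pm e_i$, so distinct coordinates of $\pi Z$ are uncorrelated. It commutes with left multiplication by each $e_A$, so the coordinates have a common variance $\kappa^2$.

Clip the singular values of $Z$ at $\sqrt d$, and use $(t-\sqrt d)_+\le t^2/(4\sqrt d)$. This gives

$$\mathbb E|Z-\pi Z|^2\le\frac{\mathbb E[(Z^*Z)^2]_0}{16d}\le\frac{3d}{16}.$$

The last step holds because each of the three pairings in the Gaussian fourth moment contributes at most $d^2$. Since $\mathbb E|Z|^2=d$, we get $\kappa\ge1-\sqrt3/4>1/2$.

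Let $x$ and $y$ be independent copies of $\pi Z$. Then $xy$ has mean zero and is uncorrelated with $x$ and $y$. So

$$\delta^2=\mathbb E|xy|^2=\kappa^4\sum_{A,A'}|e_Ae_{A'}|^2=\kappa^4d^2 .$$

The product is $\sqrt{2d}$-Lipschitz on $B\times B$. By Theorem 9 the error there is at least $d/4-(4+\sqrt2)\sqrt{ds}$. Rescaling the inputs by $\sqrt d$ and the output by $d$ gives the result. ∎

## 5 Conclusion and related work

Universal approximation by networks of the form (1) cannot be made independent of the dimension of the algebra, even for the algebra's own product. For $n\ge8$, with a conjugate input, the cost of the product in a plain network is exactly $2^{n-1}+1$, and one hidden layer attains it.

Two gaps remain when the conjugate is not supplied. With one hidden layer our bounds differ by $2n+7$. For deep plain left networks we have only shown that the cost lies between $2^{n-1}+1$ and $2^n+1$. The counts also do not apply to split activations, since a neuron that acts separately on each coordinate is not a single gain neuron.

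The activation $z/(1+|z|)$ is due to Georgiou & Koutsougeras (1992). Density theorems for other activations and algebras are given by Buchholz & Sommer (2008), Voigtlaender (2023) and Valle, Vital & Vieira (2024). Geuchen et al. (2024) find sharp rates for shallow networks with multivariate activations. Their lower bounds concern the worst function in a Sobolev ball, as the width grows in a fixed dimension. The bounds here concern one explicit quadratic map, and Theorems 6, 8 and 9 allow any depth.

The closest general model is the radial network of Ganev, van Laarhoven & Walters (2021), who prove universality with bounded width. Each of their layers is one neuron in the sense of Definition 1. Theorem 6 thus shows that these networks need at least $k^2/2$ layers, whatever their widths, to multiply real $k\times k$ matrices to arbitrary accuracy when $k\ge2$ is a power of two.

Several ideas used here come from elsewhere. Obtaining a product from a Taylor expansion of the activation is standard (Lin et al. 2017). Supplying a conjugate as an extra input is the device of widely linear filtering (Picinbono & Chevalier 1995). Sharing one computation between two bilinear tasks at different orders of a small parameter comes from approximate matrix multiplication, in particular Schönhage (1981). The use of antipodal points to bound nonlinear approximation follows DeVore, Howard & Micchelli (1989).
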